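\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\renewcommand{\hat}{\widehat}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\iid{\mathrm{iid}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal proxies for volatility forecast comparison:\\ A minimax perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Volatility forecasts are ranked by scoring them against a proxy for the unobserved variance. We determine the smallest loss gap that a proxy can detect with high probability when returns are heavy-tailed. With $T$ returns, bounded conditional fourth moments and $\alpha$-H\"older volatility, this gap has exact order $T^{-2/3}$ for $\alpha\le 1/2$ and $T^{-4\alpha/(4\alpha+1)}$ for $1/2<\alpha\le1$. The best earlier guarantee was $\sqrt{\log T/T}$. Our lower bound covers every function of the returns, whereas a test built for one pair of forecasts detects a gap of order $\log T/T$. The use of a proxy therefore has a polynomial price. We then show that the price vanishes when the innovations share a common unknown law and $\alpha$ is positive, however small. In that case a bounded transformation of the standardized returns, calibrated by a small linear system, attains $\log T/T$ for every pair of forecasts. Neither of the two conditions can be dropped. For optimally scaled forecasts, the calibrated proxy yields root-$T$ Gaussian inference with no moment condition beyond a finite variance.
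\end{abstract}

\section{Introduction}

The conditional variance of a return is not observed even after the fact. Its forecasts are therefore scored against a proxy, which is a series computed from the returns alone. The proxy is computed once and then serves for all forecasts and all loss functions. This convenience has made it the standard tool of volatility forecast evaluation.

\citet{HL06} and \citet{Pat11} identified the losses for which a conditionally unbiased proxy, such as the squared return, preserves the ranking of forecasts in expectation. \citet{HD23} and \citet{HK23} showed that a less noisy unbiased proxy gives more powerful comparisons. Such proxies usually require intraday data. With heavy tails, a correct ranking in expectation says little about a given sample. When loss differentials have infinite variance, even the normal limit of the test of \citet{DM95} fails, and subsampling has been proposed in its place \citep{FMP26,Fon26}.

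\citet{WAZ21} asked whether some proxies make a false comparison less likely than others in a finite sample. For independent returns with deterministic volatility and finite fourth moments, they studied three clipped or Huber-type proxies whose thresholds grow like the square root of the sample size $T$. They bounded the error of the loss comparison by a multiple of $\sqrt{z/T}$, with failure probability of order $e^{-z}$, and suggested $z=\log T$. To our knowledge this is the best available guarantee, and no lower bound specific to proxies is known. Two basic questions remain. Which proxy is best? Is anything lost by using a proxy at all?

We answer both questions. We measure a proxy by its \emph{resolution}. Roughly, this is the smallest $r$ such that a forecast with loss $r$ is ranked below the true variance, and below every substantially better forecast, with probability at least $1-1/T$. The forecasts and the volatility may depend on past returns. Table~\ref{tab} shows our results under bounded fourth moments. The theorems cover every moment order above two.

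\begin{table}[h]
\centering
\caption{Optimal resolution under bounded fourth moments. The variance lies in $[1/R,R]$ and is $\alpha$-H\"older, where $\alpha=0$ means that no smoothness is assumed.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline
 & $\alpha=0$ & $0<\alpha\le1/2$ & $1/2<\alpha\le1$\\ \hline
Best proxy, general innovations & $T^{-2/3}$ & $T^{-2/3}$ & $T^{-4\alpha/(4\alpha+1)}$\\
Best proxy, i.i.d.\ innovations & $T^{-2/3-O(1/\log R)}$ & $\log T/T$ & $\log T/T$\\
Best rule for a given pair & $\log T/T$ & $\log T/T$ & $\log T/T$\\ \hline
\end{tabular}
\end{table}

The first row shows that every proxy is polynomially worse than a rule that looks at the two forecasts before it treats the outliers. For $\alpha\le1/2$, which includes the rough regime reported by \citet{GJR18}, an optimal proxy clips each squared return at $T^{1/3}$. Averaging over neighboring days improves the rate exactly when $\alpha>1/2$.

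The second row shows that the obstruction disappears under the usual assumption of i.i.d.\ innovations, as soon as the volatility has any positive smoothness. This requires a new kind of proxy. Clipping must raise its threshold in order to reduce its bias. We keep the influence of each return bounded and remove the bias by calibration. The construction turns a pilot estimate with an arbitrarily slow polynomial rate into a proxy with the guarantees that squared returns have under Gaussian innovations.

Several lines of work are related. Pairwise robust comparisons give fast rates in heavy-tailed regression \citep{AC11,LM20}, and the third row of the table is an instance of that idea. Least squares on raw responses can be polynomially suboptimal \citep{MG08,HW19}. Our lower bound shows that no preprocessing of the responses repairs this. Asking one estimator to serve many functionals goes back to the plug-in property of \citet{BR03}. \citet{MDK26} study a price of learner-agnostic filtering, in a contamination model where the filter can only delete observations. Our calibration equations are a form of higher-order Neyman orthogonality \citep{MSZ18,BJW24}. The closest construction is that of \citet{JMS25}, who use independent noise and residual cumulants to build polynomial moment functions for a treatment effect. We use bounded functions, need no higher moments, and obtain one series that works for all predictable weights.

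Section~\ref{sec2} defines resolution and gives the pairwise benchmark. Section~\ref{sec3} finds the optimal proxy for general innovations, and Section~\ref{sec4} treats i.i.d.\ innovations. Section~\ref{sec5} discusses limitations. Proofs are collected in the appendix.

\section{Resolution of a forecast comparison}\label{sec2}

\subsection{Problem setup}

We observe returns $X_t$, $-T<t\le 2T$, adapted to a filtration $(\cF_t)$. Forecasts are evaluated on $[T]=\{1,\dots,T\}$, and the remaining observations accommodate backward and forward windows. Write $\EE_{t-1}$ for expectation given $\cF_{t-1}$. We assume $\EE_{t-1}X_t=0$ and put
\[
v_t=\sigma_t^2=\EE_{t-1}X_t^2\in(0,\infty),\qquad \varepsilon_t=X_t/\sigma_t,\qquad \xi_t=\varepsilon_t^2 .
\]
For series on $[T]$, let $\bar x=T^{-1}\sum_t x_t$, $\ip{x}{y}=T^{-1}\sum_t x_ty_t$ and $\|x\|^2=\ip xx$.

Fix $p>1$, $\alpha\in[0,1]$, $R>1$, $H>0$ and $K>\EE|\cN(0,1)|^{2p}$. Put $I=[1/R,R]$ and $\bar p=p\wedge2$.

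\begin{assumption}\label{a1}
For all $t$, we have $v_t\in I$ and $\EE_{t-1}|\varepsilon_t|^{2p}\le K$. If $\alpha>0$, then also $|v_t-v_s|\le H(|t-s|/T)^\alpha$ for all $s,t$.
\end{assumption}

\begin{assumption}\label{a2}
Each $\varepsilon_t$ is independent of $\cF_{t-1}$, and all $\varepsilon_t$ have the same unknown law.
\end{assumption}

Let $\cP(p,\alpha)$ be the class of models that satisfy Assumption~\ref{a1}, and let $\cP^{\iid}(p,\alpha)$ be the subclass that also satisfies Assumption~\ref{a2}. Fourth moments correspond to $p=2$. As in \citet{WAZ21}, Assumption~\ref{a1} lets the shape of the return distribution vary over time.

\subsection{Robust losses and false comparisons}

A \emph{predictor} is a predictable series $h$ with values in $I$. We use the robust losses of \citet{Pat11}, written as
\[
L(v,h)=\Phi(v)-\Phi(h)-\Phi'(h)(v-h),
\]
where $\Phi''$ is continuous and positive on $(0,\infty)$. The choice $\Phi(v)=v^2$ gives the squared error (MSE), and $\Phi(v)=-\log v$ gives the quasi-likelihood loss (QL). There is a constant $\Lambda\ge1$ such that
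\begin{equation}\label{quad}
\Lambda^{-1}\{\Phi'(v)-\Phi'(h)\}^2\le L(v,h)\le\Lambda\{\Phi'(v)-\Phi'(h)\}^2,\qquad v,h\in I.
\end{equation}
The true loss of $h$ is $\cL(h)=T^{-1}\sum_tL(v_t,h_t)$. The true gap between two predictors is $D=\cL(h_2)-\cL(h_1)$.

A \emph{proxy} is any measurable map $\hat v$ from the observed returns to $\mathbb R^T$. It may be randomized, and it may depend on the loss and on the constants of the class. It does not depend on the predictors. The gap $D$ is affine in $v$, so substituting $\hat v$ for $v$ gives the empirical gap
\begin{equation}\label{gap}
\hat D=D+\ip{q}{\hat v-v},\qquad q_t=\Phi'(h_{1t})-\Phi'(h_{2t}).
\end{equation}
This expression is meaningful for every real $\hat v$. More generally, a \emph{comparison rule} is a statistic $\hat D$ of the returns and the two predictors that changes sign when the predictors are swapped.

Fix $a\ge1$. We work at failure probability $T^{-a}$.

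\begin{defn}\label{def}
A comparison rule, and in particular a proxy, has resolution $r$ over a class $\cP$ if, for every model in $\cP$ and all predictors $h_1,h_2$,
\[
\PP\big\{\cL(h_2)\ge2\cL(h_1)+r\ \text{ and }\ \hat D\le0\big\}\le T^{-a}.
\]
We write $\cR_T(\cP)$ for the infimum of the resolutions attained by proxies.
\end{defn}

Unless stated otherwise, $T$ is sufficiently large, and $c,C$ denote positive constants that depend only on $p,\alpha,R,H,K,a$ and $\Phi$. A constant $C_u$ may also depend on $u$.

Our upper bounds establish the following \emph{deviation property at rate $r$}. For each fixed $u>0$, every model in the class and every predictable $q$ with $|q_t|\le1$,
\begin{equation}\label{dev}
\PP\big\{|\ip q{\hat v-v}|>u\|q\|^2+C_ur\big\}\le T^{-a}.
\end{equation}
The weights in \eqref{gap} are bounded, and $\|q\|^2\le2\Lambda\{\cL(h_1)+\cL(h_2)\}$ by \eqref{quad}. After rescaling $q$ and $u$, \eqref{dev} therefore gives, with probability at least $1-T^{-a}$,
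\begin{equation}\label{rel}
|\hat D-D|\le u\{\cL(h_1)+\cL(h_2)\}+C_ur.
\end{equation}
Taking $u=1/3$ shows that the proxy has resolution $Cr$.

\begin{rem}
Any factor above $1$ can replace the factor $2$ in Definition~\ref{def}, because $u$ is arbitrary and our lower bounds use $h_1=v$. By a union bound, \eqref{rel} also shows that the empirical winner $\hat h$ among polynomially many predictors satisfies $\cL(\hat h)\le(1+u)\min_h\cL(h)+C_ur$ with high probability. Since \eqref{dev} involves only the distance between the two predictors, it is informative even when both are misspecified. For example, under MSE we have $D\ge\|q\|^2/4$ whenever $h_1$ is best in a convex family that contains $h_2$.
\end{rem}

\subsection{Comparison without a proxy}

Our benchmark is the rate
\[
r_T^\circ=(\log T/T)^{2-2/\bar p},
\]
which equals $\log T/T$ for $p\ge2$. The next result adapts standard arguments from robust mean estimation \citep{Cat12,DLLO16}.

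\begin{prop}\label{prop}
Let $b=b_0Tr_T^\circ/\log T$ for a large constant $b_0$. The rule obtained by using $X_t^2\wedge(b/|q_t|)$ in place of $\hat v_t$ in \eqref{gap} has resolution $Cr_T^\circ$ over $\cP(p,0)$. No comparison rule has resolution $cr_T^\circ$ over $\cP^{\iid}(p,\alpha)$, for any $\alpha$.
\end{prop}

This rule clips heavily on days when the two predictors disagree and lightly on days when they are close. A proxy cannot do so, because it does not know where the predictors will disagree.

\section{Optimal robust proxies}\label{sec3}

\subsection{Clipping level and window length}

Define
\begin{equation}\label{rate}
\beta=1\wedge\frac1{2\alpha},\qquad \gamma=\frac{2}{p/(p-1)+\beta},\qquad r_T^*=T^{-\gamma}\vee\frac{\log T}T,
\end{equation}
where $\beta=1$ if $\alpha=0$. With $\rho=\sqrt{r_T^*}$, consider the proxy
\begin{equation}\label{clip}
\hat v_t=\frac1n\sum_{s=t}^{t+n-1}X_s^2\wedge\tau,\qquad \tau=\rho^{-1/(p-1)},\qquad
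n=\begin{cases}1,&\alpha\le1/2,\\ \lceil T\rho^{1/\alpha}\rceil,&\alpha>1/2.\end{cases}
\end{equation}

\begin{thm}\label{thm1}
Over $\cP(p,\alpha)$, the proxy \eqref{clip} has the deviation property \eqref{dev} at rate $r_T^*$. In particular, it has resolution $Cr_T^*$.
\end{thm}

\begin{rem}
For $p=2$ and $\alpha\le1/2$, the proxy is $X_t^2\wedge T^{1/3}$ and the rate is $T^{-2/3}$, with no logarithmic factor. This holds for every predictable variance with values in $I$.
\end{rem}

\begin{rem}\label{remclip}
A sharper analysis of the square-root threshold would not give this rate. Take $p=2$, $v\equiv1$ and i.i.d.\ returns with $\PP(X_t^2\ge\tau)\asymp\tau^{-2}$. Let $h_2$ exceed $v$ by a constant on $c\tau$ days and equal $v$ otherwise. With probability of order $1/\tau$, one of those days has $X_t^2\ge\tau$, and then $X_t^2\wedge\tau$ ranks $h_2$ above $v$. For $C\le\tau\le cT$, the resolution is therefore at least of order $\tau/T$. The single-day threshold $\tau\asymp\sqrt{T/\log T}$ of \citet{WAZ21} gives at best $(T\log T)^{-1/2}$. That threshold does have a smaller bias, which is preferable for estimating the gap between two distant predictors.
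\end{rem}

\subsection{A lower bound for all proxies}

\begin{thm}\label{thm2}
For every proxy there are a model in $\cP(p,\alpha)$ and a list of $o(T)$ deterministic predictors with the following properties. The model has deterministic volatility and independent returns. Every predictor in the list has loss at least $cT^{-\gamma}$. With probability at least $3/4$, the proxy ranks one of them at least as high as the true variance. Consequently,
\[
\cR_T\{\cP(p,\alpha)\}\asymp T^{-\gamma}\vee\frac{\log T}{T}.
\]
\end{thm}

\begin{rem}
The ratio $r_T^*/r_T^\circ$ grows polynomially exactly when $\gamma<1$. This is the case for all $\alpha$ if $p\le2$, and for every finite $p$ if $\alpha\le1/2$.
\end{rem}

\begin{rem}
The hard model has Gaussian returns with rare jumps of slowly varying intensity. Time is split into $N$ blocks, about half of which have a raised intensity, and only of order $\sqrt N$ blocks contain a jump. One rival predictor understates the variation of the variance across all blocks. To reject it, the proxy must put large values on the few jumps that it sees. It then favors a second type of rival, which greatly overstates the variance on a single block. A pairwise rule faces only one rival at a time.
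\end{rem}

\section{Calibrated proxies for i.i.d.\ innovations}\label{sec4}

\subsection{Construction and deviation bound}

Let $\tilde v_t>0$ be a \emph{pilot} estimate computed from returns before time $t$, and put $Z_t=X_t^2/\tilde v_t$. Fix an integer $J\ge1$ and a number $B\ge1$. With the convention $0^0=1$, define
\[
\psi_k(x)=x^{k/J}e^{-x/B}\quad(0\le k\le J),\qquad \partial=x\frac{d}{dx}.
\]
Choose the coefficients of $g=\sum_{k=0}^Jg_k\psi_k$ by solving the linear system
\begin{equation}\label{calib}
\frac1T\sum_{t=1}^T(\partial^jg)(Z_t)=1,\qquad j=0,\dots,J.
\end{equation}
If the system is singular, set $g\equiv1$. A function $x\mapsto cx$ is unchanged by $\partial$. Thus \eqref{calib} asks the bounded function $g$ to respond to a rescaling of the sample as the squared return does, up to order $J$. The \emph{calibrated proxy} is
\begin{equation}\label{cal}
\hat v_t=\hat m\,\check v_t,\qquad \check v_t=\tilde v_t\,g(Z_t),\qquad \hat m=\frac1T\sum_{t=1}^TZ_t\wedge(T/z)^{1/\bar p},
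\end{equation}
where $z$ is a deviation parameter. The series $\check v$ carries the variation of the variance over time. The scalar $\hat m$ estimates the overall level $m=T^{-1}\sum_tv_t/\tilde v_t$, and it is the only place where a threshold grows with $T$.

We require
\begin{equation}\label{B}
\EE\{\xi_1\min(1,\xi_1/B)\}\le\delta_J,
\end{equation}
where $\delta_J\in(0,1/4]$ depends only on $J$ and is specified in the proof. Every innovation law satisfies \eqref{B} for large $B$, by dominated convergence. If $\EE\xi_1^p\le K$, then $B=(K/\delta_J)^{1/(\bar p-1)}$ suffices.

The pilot needs to be accurate only up to a constant factor. For a constant $\mu\in[1/2,1]$, which need not be known, and for $\eta>0$, let
\begin{equation}\label{event}
\theta_t=\log\frac{v_t}{\mu\tilde v_t},\qquad \cE=\Big\{\max_{t\in[T]}|\theta_t|\le\eta\Big\}.
\end{equation}
The next theorem does not use Assumption~\ref{a1}. The variance may be any positive predictable process.

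\begin{thm}\label{thm3}
Suppose that Assumption~\ref{a2} and \eqref{B} hold. There are constants $c,C$, depending only on $J$ and $B$, with the following property. Let $z\ge1$, $\eta+z/T\le c$ and $u\in(0,1]$, and let $q$ be predictable with $|q_t|\le1$. Then on $\cE$, outside an event of probability $Ce^{-z}$,
\begin{equation}\label{shape}
\Big|\frac1T\sum_{t=1}^Tq_t\Big(\frac{m\check v_t}{v_t}-1\Big)\Big|\le u\|q\|^2+\frac Cu\Big(\frac zT+\eta^{2J+2}\Big).
\end{equation}
If in addition $\EE\xi_1^p\le K$, then in the same sense, with $C$ also depending on $p$ and $K$,
\begin{equation}\label{full}
\Big|\frac1T\sum_{t=1}^Tq_t\Big(\frac{\hat v_t}{v_t}-1\Big)\Big|\le u\|q\|^2+\frac Cu\Big\{\Big(\frac zT\Big)^{2-2/\bar p}+\eta^{2J+2}\Big\}.
\end{equation}
\end{thm}

\begin{rem}
If $\eta$ decays at any polynomial rate, a fixed $J$ makes the pilot error negligible. For $p=2$, the choice $u=\sqrt{z/T}$ in \eqref{full} then gives the order $\sqrt{z/T}$ of \citet{WAZ21}, and a fixed $u$ gives the fast rate $z/T$. The trade-off in Remark~\ref{remclip} disappears.
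\end{rem}

\subsection{Optimal resolution}

For $\alpha>0$, a backward-looking scale estimator of Huber type serves as the pilot:
\begin{equation}\label{pilot}
\tilde v_t=\inf\Big\{x>0:\ \frac1n\sum_{s=t-n}^{t-1}\min\Big(\frac{X_s^2}x,B\Big)\le\frac12\Big\},\qquad n=\lceil T^{2\alpha/(2\alpha+1)}\rceil .
\end{equation}
If the infimum is zero, we replace it by $1$.

\begin{thm}\label{thm4}
Let $\alpha>0$. Take $J>1/(2\alpha)$, $B=(K/\delta_J)^{1/(\bar p-1)}$ and $z=(a+1)\log T$. Over $\cP^{\iid}(p,\alpha)$, the proxy \eqref{cal} with pilot \eqref{pilot} has the deviation property \eqref{dev} at rate $r_T^\circ$. Consequently,
\[
\cR_T\{\cP^{\iid}(p,\alpha)\}\asymp r_T^\circ .
\]
\end{thm}

Theorem~\ref{thm2} shows that Assumption~\ref{a2} cannot be dropped from this result. The next theorem shows that the condition $\alpha>0$ cannot be dropped either.

\begin{thm}\label{thm5}
Let $\alpha=0$, so that $\gamma=(2p-2)/(2p-1)$. There is a constant $A_p$, depending only on $p$, such that for every $R\ge16$,
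\[
c\,T^{-\gamma-A_p/\log R}\le\cR_T\{\cP^{\iid}(p,0)\}\le C\,T^{-\gamma}.
\]
\end{thm}

\begin{rem}
For $p=2$ and large $R$, the optimal exponent jumps from nearly $2/3$ at $\alpha=0$ to $1$ at every $\alpha>0$. Without smoothness, one law of the returns can be split into volatility and innovations in many ways, and a proxy has to be accurate for all of them.
\end{rem}

\subsection{Optimally scaled predictors}

In their Bitcoin study, \citet{WAZ21} also compare predictors after multiplying each by its best constant. For QL, put $w_{it}=v_t/h_{it}$. The optimally scaled loss is
\[
\cL^*(h_i)=\min_{b>0}\cL(bh_i)=\log\bar w_i-\overline{\log w_i}.
\]
The gap $D^*=\cL^*(h_2)-\cL^*(h_1)$ does not change when $v$ is multiplied by a constant. We can therefore omit $\hat m$ and estimate the gap by
\[
\hat D^*=\log\frac{\sum_t\check v_t/h_{2t}}{\sum_t\check v_t/h_{1t}}+\frac1T\sum_{t=1}^T\log\frac{h_{2t}}{h_{1t}},
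\]
with $\hat D^*=0$ if either sum in the ratio is not positive. Omitting $\hat m$ removes the need for higher moments. In the next theorem, only the ratios $w_{it}$ have to be bounded.

\begin{thm}\label{thm6}
Suppose that Assumption~\ref{a2} and \eqref{B} hold, and that $h_1,h_2$ are predictable with $w_{it}\in I$. Let the pilot satisfy $\eta^{J+1}=o(T^{-1/2})$ and $\PP(\cE^c)=o(T^{-a})$.
\begin{enumerate}
\item[(i)] For each fixed $u>0$, with probability at least $1-T^{-a}$,
\[
|\hat D^*-D^*|\le u\{\cL^*(h_1)+\cL^*(h_2)\}+C\log T/T,
\]
where $C$ depends only on $u,a,J,B$ and $R$.
\item[(ii)] Suppose that $\mu$ and the innovation law do not depend on $T$, and that all $\bar w_i$ and $\ip{w_i}{w_j}$ converge in probability to constants. Let $d=w_2/\bar w_2-w_1/\bar w_1$, and define $\tilde d$ in the same way with $\tilde v$ in place of $v$. Then, for a constant $\Omega<\infty$,
\[
\sqrt T(\hat D^*-D^*)\xrightarrow{d}\cN(0,\Omega),\qquad \|\tilde d\|^2\,\|g(Z)-1\|^2\xrightarrow{\PP}\Omega .
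\]
\end{enumerate}
The conditions on the pilot hold for \eqref{pilot} if $|\log v_t-\log v_s|\le H(|t-s|/T)^\alpha$ for all $s,t$ and some $\alpha>1/(2J)$.
\end{thm}

\begin{rem}
When $\Omega>0$, part (ii) gives a Diebold--Mariano test with normal critical values and root-$T$ accuracy, assuming only a finite innovation variance. A parametric analogue is known: GARCH parameters can be estimated up to scale at rate $\sqrt T$ without fourth moments \citep{PY03}. Theorem~\ref{thm6} needs no parametric model.
\end{rem}

\section{Discussions}\label{sec5}

We have determined the resolution of the best volatility proxy. If the tails of the returns may change over time, every proxy loses a power of $T$ under fourth moments, and close forecasts are better compared pair by pair. If the innovations are i.i.d.\ and the volatility has some smoothness, one calibrated proxy does as well as the best pairwise rule, up to a constant.

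Some questions remain open. Our matching bounds concern polynomially small failure probabilities, and the constants are not optimized. The proxies use $p$ and $\alpha$, or lower bounds on them, and we have not studied data-driven tuning or numerical performance. Theorem~\ref{thm5} identifies the exponent only in the limit of a large volatility range. Finally, a proxy that uses intraday data has more information than the returns $X_t$, and its resolution is a separate problem.

\appendix
\section{Proofs}

We use two elementary inequalities for clipping. For $y\ge0$, $\tau>0$ and $s\ge1$,
\begin{equation}\label{elem}
0\le y-y\wedge\tau\le y^{s}\tau^{1-s},\qquad (y\wedge\tau)^2\le y^{\bar p}\tau^{2-\bar p}.
\end{equation}
Two of the lower bounds use the jump mixture
\[
Q_{\pi,M}=(1-\pi)\cN(0,1)+\pi\cN(0,1+M),\qquad M\ge1.
\]
Its variance is $1+\pi M\ge1$. Its absolute moment of order $2p$ is at most $(1+2^p\pi M^p)\,\EE|\cN(0,1)|^{2p}$. Hence there is $c_K>0$ such that the moment condition of Assumption~\ref{a1} holds whenever $\pi M^p\le c_K$.

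The first lemma is a form of the inequality of \citet{Fre75}.

\begin{lem}\label{lem1}
Let $(U_t)$ be a finite martingale difference sequence with $|U_t|\le b$, and let $W=\sum_t\EE_{t-1}U_t^2$. For all $\lambda,z>0$, with probability at least $1-2e^{-z}$,
\[
\Big|\sum_tU_t\Big|\le\lambda e^{\lambda b}W+z/\lambda .
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem1}]
Since $e^x\le1+x+x^2e^{|x|}$, both variables $\exp(\pm\lambda\sum_tU_t-\lambda^2e^{\lambda b}W)$ have mean at most $1$. Apply Markov's inequality to each.
\end{proof}

The second lemma turns a large linear error of the proxy into a false comparison.

\begin{lem}\label{lem2}
There is $q_0>0$, depending only on $\Phi$ and $R$, with the following property. Let $v$ be deterministic with values in $[1,\sqrt R]$, and let $q$ be deterministic with $|q_t|\le q_0$. Then there is a deterministic predictor $h^q$ with $\cL(h^q)\ge\|q\|^2/\Lambda$ such that, for the pair $(h_1,h_2)=(v,h^q)$,
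\[
\ip q{\hat v-v}\ge\Lambda\|q\|^2\quad\Longrightarrow\quad\hat D\le0 .
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem2}]
Define $h^q$ by $\Phi'(h^q_t)=\Phi'(v_t)+q_t$. For small $q_0$ the solution lies in $I$. By \eqref{quad}, $\|q\|^2/\Lambda\le\cL(h^q)\le\Lambda\|q\|^2$. By \eqref{gap}, $\hat D=\cL(h^q)-\ip q{\hat v-v}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
Let $Y_t=\mathrm{sgn}(q_t)\{(|q_t|X_t^2)\wedge b\}$, so that $\hat D-D=T^{-1}\sum_t(Y_t-q_tv_t)$. By \eqref{elem},
\[
|\EE_{t-1}Y_t-q_tv_t|\le C|q_t|^{\bar p}b^{1-\bar p},\qquad \EE_{t-1}Y_t^2\le C|q_t|^{\bar p}b^{2-\bar p}.
\]
Apply Lemma~\ref{lem1} to $Y_t-\EE_{t-1}Y_t$ with $\lambda=1/b$ and $z=(a+1)\log T$. Note that $b^{1-\bar p}=b_0^{1-\bar p}(r_T^\circ)^{1-\bar p/2}$. With probability at least $1-T^{-a}$,
\[
|\hat D-D|\le Cb^{1-\bar p}\|q\|^{\bar p}+bz/T\le Cb_0^{1-\bar p}(\|q\|^2+r_T^\circ)+(a+1)b_0r_T^\circ .
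\]
For large $b_0$, this gives \eqref{rel} with $u=1/3$ and $r=r_T^\circ$.

For the lower bound, let the returns be i.i.d.\ $\cN(0,1)$ under $P_0$. Under $P_1$ they are i.i.d.\ with variance $1+d$, as follows. If $p\ge2$, take $\cN(0,1+d)$ with $d^2=\log T/(2T)$. If $p<2$, take $Q_{\pi,M}$ with $\pi=\log T/(16T)$ and $M=(c_K/\pi)^{1/p}$, so that $d=\pi M$. In both cases $d^2\asymp r_T^\circ$. The Kullback--Leibler divergence per observation is at most $d^2/4$ in the first case and at most $-\log(1-\pi)$ in the second. Thus $\mathrm{KL}(P_0\|P_1)\le\frac12\log T$.

Apply a rule with resolution $cd^2$ to the constant predictors $1$ and $1+d$. For small $c$, this gives a test between $P_0$ and $P_1$ whose two error probabilities sum to at most $2/T$. By the Bretagnolle--Huber inequality, that sum is at least $\frac12\exp\{-\mathrm{KL}(P_0\|P_1)\}\ge\frac12T^{-1/2}$ for every test \citep[Lemma 2.6]{Tsy09}. This is a contradiction.
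\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm1}]
Write $r=r_T^*=\rho^2$ and $U_s=X_s^2\wedge\tau-\EE_{s-1}(X_s^2\wedge\tau)$. Then $|U_s|\le\tau$, and \eqref{elem} gives $\EE_{s-1}U_s^2\le V:=C\tau^{2-\bar p}$. The clipping bias is at most $C\tau^{1-p}=C\rho$. The smoothing bias is zero if $n=1$, and is at most $H\{(n-1)/T\}^\alpha\le H\rho$ otherwise. Hence
\begin{equation}\label{split}
|\ip q{\hat v-v}|\le C\rho\|q\|+\frac{|S|}T,\qquad S=\sum_s\tilde q_sU_s,\qquad \tilde q_s=\frac1n\sum_{t\in[T]:\,s-n<t\le s}q_t .
\end{equation}
The weights $\tilde q_s$ are predictable because the window looks forward. By Cauchy--Schwarz,
\[
\sum_s\tilde q_s^2\le T\|q\|^2,\qquad |\tilde q_s|\le1\wedge\big(\|q\|\sqrt{T/n}\big).
\]
For an integer $j\ge0$, the inequality $\|q\|\le2^j\rho$ therefore implies $|\tilde q_s|\le2^j\rho^{1-\beta}$ for all $s$. Here we use the bound $1$ when $\beta=1$, and the bound $\sqrt{T/n}\le\rho^{-\beta}$ when $\beta<1$.

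Put $b=\tau\rho^{1-\beta}=r^{1-1/\gamma}$ and $z=(a+2)\log T$, and let $\lambda>0$ be chosen below. For each $0\le j\le\lceil\log_2(1/\rho)\rceil$, apply Lemma~\ref{lem1} with parameter $2^{-j}\lambda$ to the differences
\[
\tilde q_s\mathbf 1\{|\tilde q_s|\le2^j\rho^{1-\beta}\}U_s,
\]
which are bounded by $2^jb$. All the resulting inequalities hold together with probability at least $1-T^{-a}$. Use the one with the smallest $j$ such that $\|q\|\le2^j\rho$. Since $2^j\le1+2\|q\|/\rho$, it gives
\begin{equation}\label{peel}
\frac{|S|}T\le\lambda e^{\lambda b}V\|q\|^2+\Big(1+\frac{2\|q\|}\rho\Big)\frac z{T\lambda}.
\end{equation}

We now choose $\lambda$ so that $\lambda e^{\lambda b}V\le u/2$ and $z/(T\lambda)\le C_ur$.

If $\gamma\ge1$, then $p>2$, $V=C$, $r=\log T/T$ and $b\le1$. A small constant $\lambda$, depending on $u$, meets both requirements.

If $\gamma<1$, then $r=T^{-\gamma}$ and $b=Tr$. Moreover $b/V\ge cT^\nu$ for some $\nu>0$. For $p\ge2$ we can take $\nu=1-\gamma$. For $p<2$ we have $b/\tau^{2-p}=\rho^{-\beta}$, so we can take $\nu=\beta\gamma/2$. Set $\lambda=\nu\log T/(2b)$. Then $\lambda e^{\lambda b}V\le CT^{-\nu/2}\log T\to0$ and $z/(T\lambda)=2(a+2)r/\nu$.

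In both cases, \eqref{split} and \eqref{peel} give
\[
|\ip q{\hat v-v}|\le(u/2)\|q\|^2+C_u\rho\|q\|+C_ur .
\]
Since $C_u\rho\|q\|\le(u/2)\|q\|^2+C_u^2r/(2u)$, this proves \eqref{dev}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm2}]
\emph{The models.} Let
\[
\rho=c_2T^{-\gamma/2},\qquad N=\lfloor c_1\rho^{-2\beta}\rfloor,\qquad n=\lfloor T/N\rfloor,\qquad M=(c_K/\rho)^{1/(p-1)},
\]
where $c_1\le1$ and then $c_2$ will be chosen small. Since $0<\beta\gamma<1$, we have $N\to\infty$ and $N=o(T)$. Also $\rho\sqrt N\le1$.

For $1\le i\le N$, define the tent $\phi_i$ by $\phi_i((i-1)n+l)=\min(l,n-l)/n$ for $1\le l\le n$, and $\phi_i=0$ elsewhere. The tents have disjoint supports and a common squared norm $\varphi=\|\phi_i\|^2\asymp1/N$. For $\omega\in\{0,1\}^N$, let
\[
v=1+\rho\sum_{i=1}^N\omega_i\phi_i,\qquad \pi_t=(v_t-1)/M,
\]
and let the $X_t$ be independent with laws $Q_{\pi_t,M}$. Then $\Var X_t=v_t\in[1,\sqrt R]$ and $\pi_tM^p\le c_K$. If $\alpha>0$, then
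\[
|v_t-v_s|\le\rho\min\{1,|t-s|/n\}\le\rho(2N)^\alpha(|t-s|/T)^\alpha .
\]
Because $2\alpha\beta\le1$, we have $\rho(2N)^\alpha\le(2c_1)^\alpha\le H$ for small $c_1$. So every one of these models lies in $\cP(p,\alpha)$.

The two possible laws of the $i$th block are at total variation distance at most $n\rho/M$. Moreover,
\[
\sqrt N\,\frac{n\rho}M\le\frac{T\rho}{M\sqrt N}\le CT\rho^{p/(p-1)+\beta}=Cc_2^{2/\gamma}.
\]
We choose $c_2$ so that this distance is at most $N^{-1/2}$.

\emph{The predictors.} Put $s_i=2\omega_i-1$ and $\kappa=q_0\wedge(64\Lambda)^{-1}$. The list consists of the $2N+1$ predictors $h^q$ of Lemma~\ref{lem2} with
\[
q=\pm\kappa\rho\sqrt N\,\phi_i\quad(1\le i\le N),\qquad q=-\kappa\rho\sum_{i=1}^Ns_i\phi_i .
\]
Each such $q$ satisfies $|q_t|\le q_0$ and $\|q\|^2=\kappa^2\rho^2N\varphi$. Each predictor therefore has loss at least $cT^{-\gamma}$.

Define $\hat s_i=2\ip{\phi_i}{\hat v-1}/(\rho\varphi)-1$. This is a function of the proxy alone, and
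\[
\ip{\phi_i}{\hat v-v}=\rho\varphi(\hat s_i-s_i)/2 .
\]
Let $\mathcal A$ be the event that the proxy ranks $v$ strictly above all $2N+1$ predictors. On $\mathcal A$, Lemma~\ref{lem2} gives
\[
\max_i|\hat s_i-s_i|<2\Lambda\kappa\sqrt N\le\frac{\sqrt N}{32},\qquad N-\sum_is_i\hat s_i<2\Lambda\kappa N\le\frac N{32}.
\]
Let $\tilde s_i$ be $\hat s_i$ clipped to $[-\sqrt N/16,\sqrt N/16]$. For large $N$, on $\mathcal A$ we have $\tilde s=\hat s$ and hence $\sum_is_i\tilde s_i\ge N/2$.

\emph{Averaging over the models.} Draw $\omega$ uniformly from $\{0,1\}^N$. Condition on the returns and on any randomization of the proxy. Then $\tilde s$ is fixed and the $s_i$ are independent. Let $m_i$ be the conditional mean of $s_i$. The expectation $\EE|m_i|$ equals the total variation distance between the two laws of block $i$, so $\EE|m_i|\le N^{-1/2}$. Therefore
\[
\EE\Big|\sum_is_i\tilde s_i\Big|\le\EE\sum_i|m_i\tilde s_i|+\Big(\EE\sum_i\tilde s_i^2\Big)^{1/2}\le\frac N{16}+\frac N{16}=\frac N8 .
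\]
Markov's inequality gives $\PP(\mathcal A)\le1/4$. The same bound then holds for some fixed $\omega$, which proves the first claim.

For that $\omega$, some predictor in the list gives $\hat D\le0$ against $h_1=v$ with probability at least $3/(8N+4)>T^{-a}$. Hence $\cR_T\{\cP(p,\alpha)\}\ge cT^{-\gamma}$. Proposition~\ref{prop} gives the lower bound $c\log T/T$, and Theorem~\ref{thm1} gives the matching upper bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm3}]
In Steps 1 to 4, constants depend only on $J$ and $B$. Write $\xi=\xi_1$ and $s_k=k/J$, and note that $Z_t=\mu e^{\theta_t}\xi_t$.

\emph{Step 1: the population system is well conditioned.} By induction on $j$,
\[
\partial^j\psi_k(x)=x^{s_k}P_{jk}(x/B)e^{-x/B},
\]
where $P_{jk}$ is a polynomial that does not depend on $B$ and satisfies $P_{jk}(0)=s_k^j$. For $j\le J+1$ and $x\ge0$, it follows that
\begin{equation}\label{psi}
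|\partial^j\psi_k(x)|\le C,\qquad |\partial^j\psi_k(x)-s_k^jx^{s_k}|\le C_Jx^{s_k}\min(1,x/B),
\end{equation}
where $C_J$ depends only on $J$. Let $F_k(\theta)=\EE\psi_k(\mu e^\theta\xi)$. Then $F_k^{(j)}(\theta)=\EE(\partial^j\psi_k)(\mu e^\theta\xi)$, and these derivatives are bounded by $C$ for $j\le J+1$.

For $s\in[0,1]$, consider the law of $\xi$ tilted by $\xi^s$. The nondecreasing functions $\xi^{1-s}$ and $\min(1,\xi/B)$ have nonnegative covariance under this law. Since $\EE\xi=1$, this gives
\[
\frac{\EE\{\xi^s\min(1,\xi/B)\}}{\EE\xi^s}\le\EE\{\xi\min(1,\xi/B)\}\le\delta_J .
\]
Let $A=(F_k^{(j)}(0))_{0\le j,k\le J}$, and let $V=(s_k^j)_{0\le j,k\le J}$, which is an invertible Vandermonde matrix. By \eqref{psi} and $\mu\le1$,
\[
A=(V+E)\,\mathrm{diag}\{\EE(\mu\xi)^{s_k}\},\qquad |E_{jk}|\le C_J\delta_J .
\]
Fix $\delta_J\le1/4$ so that $(J+1)C_J\delta_J\|V^{-1}\|_{\rm op}\le1/2$. Then $\|(V+E)^{-1}\|_{\rm op}\le2\|V^{-1}\|_{\rm op}$. Condition \eqref{B} also gives $\EE(\xi\mathbf 1\{\xi\le B\})\ge3/4$, so that $\EE(\mu\xi)^{s_k}\ge3/(8B)$. Hence $\|A^{-1}\|_{\rm op}\le C$.

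\emph{Step 2: the coefficients are bounded.} Because $\theta_t$ is predictable, Assumption~\ref{a2} shows that
\[
U_t^{jk}=(\partial^j\psi_k)(Z_t)-F_k^{(j)}(\theta_t)
\]
are bounded martingale differences. Apply Lemma~\ref{lem1} with $\lambda=\sqrt{z/T}$. Outside an event of probability $2(J+1)^2e^{-z}$,
\begin{equation}\label{avg}
\max_{j,k\le J}\Big|\frac1T\sum_tU_t^{jk}\Big|\le C\sqrt{z/T}.
\end{equation}
We work from now on where both $\cE$ and \eqref{avg} hold. There the matrix of the system \eqref{calib} is within $C(\eta+\sqrt{z/T})$ of $A$. For small $c$ it is invertible, and $\max_k|g_k|\le C$.

\emph{Step 3: calibration removes the bias.} Define the random function
\[
G(\theta)=\sum_kg_kF_k(\theta)-\mu e^\theta/m .
\]
By the definition of $m$, the average of $\mu e^{\theta_t}/m$ over $t$ equals $1$. So \eqref{calib} gives
\[
\frac1T\sum_tG^{(j)}(\theta_t)=-\sum_kg_k\frac1T\sum_tU_t^{jk},\qquad 0\le j\le J.
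\]
Let $M_j=\sup_{|\theta|\le\eta}|G^{(j)}(\theta)|$. On $[-\eta,\eta]$, the function $G^{(j)}$ differs from its average over the $\theta_t$ by at most $2\eta M_{j+1}$. Hence $M_j\le C\sqrt{z/T}+2\eta M_{j+1}$ for $j\le J$. Since $M_{J+1}\le C$, backward induction gives
\begin{equation}\label{Mj}
M_j\le C\big(\sqrt{z/T}+\eta^{J+1-j}\big),\qquad 0\le j\le J .
\end{equation}

\emph{Step 4: proof of \eqref{shape}.} Since $\tilde v_t/v_t=e^{-\theta_t}/\mu$, the relative error is exactly
\begin{equation}\label{chi}
\chi_t:=\frac{m\check v_t}{v_t}-1=\frac m\mu e^{-\theta_t}\Big\{\sum_kg_kU_t^{0k}+G(\theta_t)\Big\}.
\end{equation}
The factors $m/\mu$ and $g_k$ depend on the whole sample, but they are bounded and do not depend on $t$. For each $k$, apply Lemma~\ref{lem1} to $q_te^{-\theta_t}\mathbf 1\{|\theta_t|\le\eta\}U_t^{0k}$, with $\lambda$ equal to a small multiple of $u$. Outside a further event of probability $2(J+1)e^{-z}$, the first term of \eqref{chi} contributes at most $(u/2)\|q\|^2+Cz/(uT)$ to $|\ip q\chi|$. The second term contributes at most $C\|q\|M_0\le(u/2)\|q\|^2+CM_0^2/u$. Now \eqref{shape} follows from \eqref{Mj}.

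\emph{Step 5: proof of \eqref{full}.} Let $b=(T/z)^{1/\bar p}$. When $|\theta_t|\le\eta$, we have $\EE_{t-1}Z_t=v_t/\tilde v_t$ and $\EE_{t-1}Z_t^{\bar p}\le C$. Apply Lemma~\ref{lem1} with $\lambda=1/b$ to the conditionally centered versions of $(Z_t\wedge b)\mathbf 1\{|\theta_t|\le\eta\}$, and use \eqref{elem}. On $\cE$, outside an event of probability $2e^{-z}$,
\[
|\hat m/m-1|\le C(b^{1-\bar p}+bz/T)\le C(z/T)^{1-1/\bar p}.
\]
Since $\hat v_t/v_t-1=(\hat m/m)\chi_t+(\hat m/m-1)$, the left side of \eqref{full} is at most
\[
C|\ip q\chi|+C\|q\|(z/T)^{1-1/\bar p}.
\]
Apply \eqref{shape} with $u/(2C)$ to the first term, and the arithmetic--geometric mean inequality to the second.
\end{proof}

\begin{lem}\label{lem3}
Suppose that Assumption~\ref{a2} and \eqref{B} hold, and that $|\log v_t-\log v_s|\le H'(|t-s|/T)^\alpha$ for all $s,t$, where $\alpha>0$. There is $\mu\in[1/2,2/3]$, depending only on $B$ and the innovation law, such that the pilot \eqref{pilot} satisfies
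\[
\PP(\cE^c)\le2T\exp\{-(\log T)^2/(8B^2)\}\qquad\text{for}\quad\eta=CT^{-\alpha/(2\alpha+1)}\log T,
\]
where $C$ depends only on $H'$. If $J>1/(2\alpha)$, then $\eta^{2J+2}=o(1/T)$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem3}]
Let $\Psi(x)=\EE\min(x\xi_1,B)$. Then $\Psi(0)=0$. Because $\EE(\xi_1\mathbf 1\{\xi_1\le B\})\ge3/4$, all difference quotients of $\Psi$ on $[0,1]$ lie in $[3/4,1]$. So $\Psi(\mu)=1/2$ for some $\mu\in[1/2,2/3]$. Put $\delta=\log T/\sqrt n$, which is at most $1/3$ for large $T$. Then $\mu e^\delta\le1$ and
\[
\Psi(\mu e^{-\delta})\le\tfrac12-\tfrac\delta4,\qquad \Psi(\mu e^{\delta})\ge\tfrac12+\tfrac\delta4 .
\]
By Hoeffding's inequality, outside an event of probability $2T\exp\{-n\delta^2/(8B^2)\}$, for all $t\in[T]$,
\[
\frac1n\sum_{s=t-n}^{t-1}\min(\mu e^{-\delta}\xi_s,B)<\frac12<\frac1n\sum_{s=t-n}^{t-1}\min(\mu e^{\delta}\xi_s,B).
\]
Within each window, $|\log(v_s/v_t)|\le\delta':=H'(n/T)^\alpha$. The average in \eqref{pilot} is nonincreasing in $x$. It is below $1/2$ at $x=v_te^{\delta+\delta'}/\mu$ and above $1/2$ at $x=v_te^{-\delta-\delta'}/\mu$. Hence $|\theta_t|\le\delta+\delta'\le\eta$. The last claim holds because $(2J+2)\alpha>2\alpha+1$.
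\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm4}]
Condition \eqref{B} holds because $\min(1,\xi_1/B)\le(\xi_1/B)^{\bar p-1}$ and $\EE\xi_1^{\bar p}\le K$. Lemma~\ref{lem3} applies with $H'=RH$. It gives $\eta^{2J+2}=o(1/T)$ and $\PP(\cE^c)=o(T^{-a})$, uniformly over the class. Now write
\[
\ip q{\hat v-v}=R\,\ip{qv/R}{\hat v/v-1}.
\]
The weights $q_tv_t/R$ are predictable and bounded in absolute value by $|q_t|$. So \eqref{full} gives \eqref{dev} at rate $r_T^\circ$. The matching lower bound is in Proposition~\ref{prop}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm5}]
The upper bound follows from Theorem~\ref{thm1}. For the lower bound, suppose that a proxy has resolution $r$. By Proposition~\ref{prop}, after enlarging $r$ by at most a constant factor, we may assume $r\ge\log T/T$. We may also assume $r\le T^{-\gamma}$. Consider any model in the class with deterministic variance in $[1,\sqrt R]$. Applying Lemma~\ref{lem2} to $\pm q$ gives
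\begin{equation}\label{star}
\PP\big\{|\ip q{\hat v-v}|\ge\Lambda\|q\|^2\big\}\le2/T
\end{equation}
for every deterministic $q$ with $|q_t|\le q_0$ and $\|q\|^2\ge\Lambda r$.

\emph{Step 1: many factorizations of one law.} Choose $c_p\in(0,1/2]$, depending only on $p$, such that $(1-c_p)^{-1}\le\EE|\cN(0,1)|^{2p}$. Put $w=R^{1/4}\ge2$ and $\kappa=c_pw^{-p}$. For $y\in[1/4,1/2]$, take independent i.i.d.\ sequences $\omega_t\in\{0,1\}$ and $G'_t\in\{0,1,\dots\}$ with
\[
\PP(\omega_t=1)=\frac{\kappa y}{1+\kappa y},\qquad \PP(G'_t=j)=(1-\kappa)(1+\kappa y)\,\kappa^j\,\frac{1-(-y)^{j+1}}{1+y}.
\]
The generating function of $G'_t$ is
\[
f_y(s)=\frac{(1-\kappa)(1+\kappa y)}{(1-\kappa s)(1+\kappa ys)}.
\]
Hence $G_t=\omega_t+G'_t$ satisfies $\PP(G_t=j)=(1-\kappa)\kappa^j$ for every $y$. Also
\[
\pi_y(j):=\PP(\omega_t=1\mid G_t=j)=\frac y{1+y}\{1-(-y)^j\},
\]
which is $0$ for $j=0$ and lies in $[3/16,1/2]$ for $j\ge1$.

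Let $X_t=\pm w^{G_t/2}$ with independent fair signs. The joint law of the returns and the proxy does not depend on $y$. Given $\omega$, the innovations are i.i.d.\ and the variance is $v_t=f_y(w)w^{\omega_t}$. We have $1\le f_y(w)\le f_y(w^p)\le(1-c_p)^{-1}$. So $v_t\in[1,\sqrt R]$ and $\EE\xi_t^p\le K$, and the model given $\omega$ lies in $\cP^{\iid}(p,0)$.

\emph{Step 2: the proxy is bounded by $CTr$.} Let $\ell=\lceil\Lambda Tr/q_0^2\rceil$, and split $[T]$ into blocks with sizes between $\ell$ and $2\ell$. Condition on $\omega$. Apply \eqref{star} with $q_t=q_0s_t$ on one block and $q_t=0$ elsewhere, and average over independent fair signs $s_t$. For any fixed numbers $x_t$, we have $|\sum_ts_tx_t|\ge\max_t|x_t|$ with probability at least $1/2$. So the maximum of $|\hat v_t-v_t|$ over the block exceeds $2\Lambda q_0\ell$ with probability at most $4/T$. A union bound over the blocks gives
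\begin{equation}\label{sup}
\PP\Big\{\max_{t\in[T]}|\hat v_t|>CTr\Big\}\le4/\ell\to0 .
\end{equation}

\emph{Step 3: one constraint for each $y$.} We have $\EE\omega_t\ge\kappa/5$ and
\[
\EE(\omega_tv_t)=\EE(\omega_tw^{G_t})=\EE\{\pi_y(G_1)w^{G_1}\}=:m_y .
\]
By Hoeffding's inequality, with probability at least $1-1/T$ we have both $\bar\omega\ge\kappa/10$ and $|\ip\omega v-m_y|\le C\sqrt r$. For such $\omega$, apply \eqref{star} with $q=(10\Lambda r/\kappa)^{1/2}\omega$. This gives
\begin{equation}\label{lin}
\PP\big\{|\ip\omega{\hat v}-m_y|>C\sqrt r\big\}\le3/T .
\end{equation}

Next condition on the returns and the proxy. Then $S=\ip{\omega-\pi_y(G)}{\hat v}$ is a sum of independent centered terms. Each nonzero Bernoulli variance is at least $1/8$, so $\EE S^4\le8(\EE S^2)^2$. By the inequalities of H\"older and Cauchy--Schwarz,
\[
(\EE S^2/8)^{1/2}\le\EE|S|=2\,\EE S_+\le2\{\EE S^2\,\PP(S>0)\}^{1/2}.
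\]
Thus $S\ge0$ with conditional probability at least $1/32$, and the same holds for $S\le0$. Combining this with \eqref{lin} yields
\begin{equation}\label{post}
\PP\big\{|\ip{\pi_y(G)}{\hat v}-m_y|>C\sqrt r\big\}\le96/T .
\end{equation}
The event in \eqref{post} involves only the returns and the proxy, whose law is free of $y$. We may therefore use \eqref{post} for several values of $y$ at once.

\emph{Step 4: the constraints force large values.} Let $k=\lfloor\log T/\{(2p-1)\log w\}\rfloor$, and let $y_i=1/4+i/(4k)$ for $0\le i\le k$. Define
\[
\Gamma(y)=\frac{1+y}y\big\{\ip{\pi_y(G)}{\hat v}-m_y\big\}=\Gamma_0-\frac1T\sum_t(-y)^{G_t}\hat v_t+\frac{1-\kappa}{1+\kappa wy},
\]
where $\Gamma_0$ does not depend on $y$. By \eqref{sup}, \eqref{post} and Markov's inequality, the following hold together with positive probability:
\[
\max_t|\hat v_t|\le CTr,\qquad \max_i|\Gamma(y_i)|\le C\sqrt r,\qquad \frac1T\#\{t\in[T]:G_t\ge k\}\le2\kappa^k .
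\]
Fix such an outcome, and write $[f]$ for the divided difference of $f$ at $y_0,\dots,y_k$. The nodes have spacing $1/(4k)$, so
\[
|[\Gamma]|\le\frac{2^k(4k)^k}{k!}\,C\sqrt r\le C(8e)^k\sqrt r .
\]
For $j<k$ we have $[y^j]=0$. For $j\ge k$, the mean value theorem gives $|[y^j]|\le\binom jk2^{k-j}\le2^k$. Finally,
\[
\Big|\Big[\frac{1-\kappa}{1+\kappa wy}\Big]\Big|=\frac{(1-\kappa)(\kappa w)^k}{\prod_{i=0}^k(1+\kappa wy_i)}\ge2^{-k-2}(\kappa w)^k .
\]
Together these bounds give
\[
(\kappa w)^k\le C\big\{(16e)^k\sqrt r+4^k\kappa^k\,Tr\big\}.
\]
One of the two terms on the right is at least half of the left side. Since $\kappa w=c_pw^{1-p}$, we obtain, with $D_p=(16e/c_p)^2$,
\[
r\ge c\,D_p^{-k}\min\{w^{-2(p-1)k},\,w^k/T\}.
\]
Now $w^k\asymp T^{1/(2p-1)}$, so both terms in the minimum have order $T^{-\gamma}$. Also $D_p^k\le T^{\log D_p/\log w}$. The theorem follows with $A_p=4\log D_p$.
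\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm6}]
The final assertion is Lemma~\ref{lem3}. With $\chi$ as in \eqref{chi},
\begin{equation}\label{logs}
\hat D^*-D^*=\log\Big(1+\frac{\ip{w_2}\chi}{\bar w_2}\Big)-\log\Big(1+\frac{\ip{w_1}\chi}{\bar w_1}\Big)
\end{equation}
whenever both arguments are positive.

(i) Let $z=(a+2)\log T$. First apply \eqref{shape} with parameter $\sqrt{z/T}$ to $q=1$ and to $q=w_i/R$. This bounds $|\bar\chi|$ and $|\ip{w_i}\chi|$ by $C\sqrt{z/T}$. Next apply it with a small fixed parameter $u'$ to $q=(w_i-b)/R$, for every $b\in[0,R]\cap T^{-1/2}\mathbb Z$. These $O(\sqrt T)$ inequalities hold together with probability at least $1-T^{-a}$. Taking a grid point within $T^{-1/2}$ of $\bar w_i$, we get
\[
|\ip{w_i-\bar w_i}\chi|\le Cu'\|w_i-\bar w_i\|^2+C_{u'}z/T .
\]
Both arguments in \eqref{logs} exceed $1/2$ for large $T$. Since $d=(w_2-\bar w_2)/\bar w_2-(w_1-\bar w_1)/\bar w_1$,
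\[
|\hat D^*-D^*|\le2|\ip d\chi|\le2R\sum_{i=1}^2|\ip{w_i-\bar w_i}\chi| .
\]
The loss $\cL^*(h_i)$ is the average over $t$ of the QL loss $L(w_{it},\bar w_i)$, so it is at least $c\|w_i-\bar w_i\|^2$. Choosing $u'$ small proves (i).

(ii) Let $g^*=\sum_kg_k^*\psi_k$, where $(g_k^*)=A^{-1}(1,\dots,1)^\top$. The row $j=0$ of this system gives $\EE g^*(\mu\xi_1)=1$. Steps 2 and 3 of the proof of Theorem~\ref{thm3}, with $z$ an arbitrarily large constant, show that
\[
g_k\xrightarrow{\PP}g_k^*,\qquad M_0=O_\PP(T^{-1/2}),\qquad \eta M_1=o_\PP(T^{-1/2}).
\]
On $\cE$ we have $m/\mu=1+O(\eta)$, and hence
\[
\max_t\Big|\frac m\mu e^{-\theta_t}G(\theta_t)-G(0)\Big|\le C\eta(M_0+M_1)=o_\PP(T^{-1/2}).
\]
By \eqref{psi}, the martingale differences $e^{-\theta_t}U_t^{0k}$ and $\psi_k(\mu\xi_t)-F_k(0)$ differ by at most $C\eta$ when $|\theta_t|\le\eta$. Their averages with the predictable weights $w_{it}$ therefore differ by $O_\PP(\eta T^{-1/2})$. Substituting into \eqref{chi} gives
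\[
\ip{w_i}\chi=\frac1T\sum_tw_{it}\{g^*(\mu\xi_t)-1\}+\bar w_iG(0)+o_\PP(T^{-1/2})=O_\PP(T^{-1/2}).
\]
Now linearize the logarithms in \eqref{logs}. The terms in $G(0)$ cancel, leaving
\[
\sqrt T(\hat D^*-D^*)=\frac1{\sqrt T}\sum_td_t^*\{g^*(\mu\xi_t)-1\}+o_\PP(1),
\]
where $d^*$ is obtained from $d$ by replacing each $\bar w_i$ with its limit. The summands are bounded martingale differences. Their average conditional variance converges in probability to the constant
\[
\Omega=\Var\{g^*(\mu\xi_1)\}\cdot\operatorname{plim}\|d\|^2 .
\]
These are the hypotheses of the martingale central limit theorem \citep[Corollary 3.1]{HH80}, which gives the normal limit.

Finally, $\max_t|\tilde d_t-d_t|\le C\eta$ on $\cE$, and $\max_t|g(Z_t)-g^*(\mu\xi_t)|=o_\PP(1)$. The law of large numbers then gives $\|\tilde d\|^2\|g(Z)-1\|^2\to\Omega$ in probability.
\end{proof}

\end{document}
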